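# Bootstrapped Reward Shaping: The Limit in One Backup

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrapped reward shaping (BSRS) lets a reinforcement learning agent shape its rewards with a multiple of its own value estimate. Adamczyk et al. (2025) proved that the resulting operator is a contraction. They then found its limit by a separate argument, applying Banach's theorem and solving a self-consistent equation. We show that this second argument can be removed. A BSRS backup is an ordinary backup of a rescaled value function, minus the potential. One backup of the suitably rescaled optimum therefore lands exactly on the limit, and convergence becomes a special case of the contraction estimate. The proof covers the full range of shape-scales, and a two-state example shows that this range is sharp.

## Introduction

Learning from sparse rewards is slow, and adding extra rewards carelessly can change the task. Potential-based reward shaping (PBRS) avoids this danger by using only additions that preserve the optimal policies (Ng, Harada, and Russell 1999). It does not, however, say which potential to use.

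Adamczyk et al. (2025) proposed using $\eta$ times the current state-value estimate, where $\eta$ is called the shape-scale. The reward then changes after every update, so the classical guarantee does not apply directly. Their main theorem (Theorem 2 of that paper) states that the update is a contraction for $-1<\eta<(1-\gamma)/(1+\gamma)$, and gives its limit in closed form.

Their proof has two stages. The first is a Lipschitz estimate. The second obtains an unknown fixed point from Banach's theorem, derives a nonlinear equation for its state values, solves that equation by an ansatz, and substitutes back to find the action values.

Here we obtain the whole theorem from one estimate. Let $Q_0$ be the optimal action-value function of the unshaped task. A BSRS backup of $Q_0/(1+\eta)$ leaves its state values unchanged. Since the backup reads only state values, its output must already be the limit.

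The contributions of this note are:

- A self-contained proof of the BSRS theorem that applies no fixed-point theorem to the shaped operator and solves no equation for the limit.
- An exact identification of BSRS with relaxed value iteration, which places the theorem among earlier results.
- An example showing that neither the range of $\eta$ nor the rate can be improved over all MDPs.

The proof does not depend on the last two items.

## Background

We first fix notation and prove the two elementary inequalities that we need.

### Reinforcement Learning

Let $\langle\mathcal S,\mathcal A,p,r,\gamma\rangle$ be a Markov decision process (MDP) with bounded reward and discount $\gamma\in[0,1)$. States may be discrete or continuous. Actions are discrete, and $\max$ means $\sup$ if there are infinitely many. All functions are bounded and measurable, and $\|\cdot\|$ is the sup-norm. A function of $s$ is also regarded as a function of $(s,a)$.

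Define the state values of $Q$ and the Bellman operator by

$$
MQ(s)=\max_a Q(s,a),\qquad 
\mathcal BQ(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim p(\cdot|s,a)}\,MQ(s').
$$

The optimal value functions of the unshaped task satisfy the Bellman equation (Puterman 1994):

$$
\mathcal BQ_0=Q_0,\qquad V_0=MQ_0. \tag{1}
$$

For any $U$ and $W$,

$$
\|\mathcal BU-\mathcal BW\|\le\gamma\|MU-MW\|,\qquad \|MU-MW\|\le\|U-W\|. \tag{2}
$$

The first inequality holds because $\mathcal BU-\mathcal BW$ is $\gamma$ times an average of $MU-MW$. For the second, maximize $U\le W+\|U-W\|$ over actions, then exchange $U$ and $W$.

### Potential-Based Reward Shaping

Shaping with a potential $\Phi:\mathcal S\to\mathbb R$ replaces the reward by $r(s,a)+\gamma\,\mathbb E_{s'}\Phi(s')-\Phi(s)$. We recall the classical result for context only.

**Theorem 1 (Ng, Harada, and Russell 1999).** *For a fixed bounded $\Phi$, the shaped task has optimal value functions $Q_0-\Phi$ and $V_0-\Phi$, and the same optimal policies as the unshaped task.*

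BSRS instead computes the potential $\Phi=\eta MQ$ from the function being updated. Its operator is

$$
\mathcal TQ(s,a)=\Big(r(s,a)+\gamma\,\mathbb E_{s'}\,\eta MQ(s')-\eta MQ(s)\Big)+\gamma\,\mathbb E_{s'}\,MQ(s'). \tag{3}
$$

The iterates are $Q^{(n+1)}=\mathcal TQ^{(n)}$, with state values $V^{(n)}=MQ^{(n)}$ and potentials $\Phi^{(n)}=\eta V^{(n)}$.

## Prior Work

The idea of moving a potential out of the reward and into the value function is due to Ng, Harada, and Russell (1999) and Wiewiora (2003). Devlin and Kudenko (2012) allowed time-dependent potentials, and Bahrpeyma (2026) reviews dynamic shaping, including BSRS. The theorem below and its contraction factor belong to Adamczyk et al. (2025), who also noticed a rescaling by $1+\eta$ in their analysis of TD(0). We know of no later proof of their theorem.

The closest other arguments concern relaxed value iteration (Kushner and Kleinman 1971; Reetz 1973), whose relaxation parameter $w$ corresponds to $1+\eta$. Goyal and Grand-Clément (2019, Proposition 3.1) use the triangle inequality to prove convergence of state values at rate $\gamma w+|1-w|$ for $0<w<2/(1+\gamma)$. These are the rate and range of BSRS. To reach the BSRS theorem from their result, one still needs a change of variables, the contraction on action values, and the action-value limit.

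For finite MDPs, Kamanchi, Diddigi, and Bhatnagar (2019, Lemma 2) show that $H_w=w\mathcal B+(1-w)M$ is a sup-norm contraction when

$$
0<w\le w^*=\min_{s,a}\frac1{1-\gamma\,p(s|s,a)}.
$$

They exhibit its fixed point through an auxiliary operator on state values, so they already avoid an abstract existence argument. Their range contains no positive $\eta$ if even one state-action pair has no self-loop. In the average-reward setting, Chen et al. (2026, Lemma 3.1) verify a formula of the same form as the BSRS limit, by substitution into the Bellman equation of a lazy MDP.

We use the same triangle inequality as the earlier contraction proofs. Our simplification is to keep state values on the right-hand side of the estimate and evaluate it at $Q_0/(1+\eta)$. This one step produces the limit and proves convergence to it.

## Theory

We now state and prove the theorem. The proof uses only (1), (2) and the definition (3).

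> **Theorem 2 (Adamczyk et al. 2025).** *Let $-1<\eta<\frac{1-\gamma}{1+\gamma}$. Then $\mathcal T$ is a sup-norm contraction with factor $\alpha=\gamma(1+\eta)+|\eta|<1$. Its unique fixed point is*
>
> $$Q^{(\infty)}=Q_0-\frac{\eta}{1+\eta}V_0 .$$
>
> *From any bounded $Q^{(0)}$, the following limits hold uniformly:*
>
> $$Q^{(n)}\to Q^{(\infty)},\qquad V^{(n)}\to\frac{V_0}{1+\eta},\qquad \Phi^{(n)}\to\frac{\eta V_0}{1+\eta}.$$

*Proof.* The factor $\alpha$ equals $1-(1-\gamma)(1+\eta)$ for $\eta\le0$ and $\gamma+(1+\gamma)\eta$ for $\eta\ge0$, so $\alpha<1$.

Collect the two expectations in (3) and move the positive factor $1+\eta$ inside the maximum:

$$
\mathcal TQ=\mathcal B\big((1+\eta)Q\big)-\eta MQ. \tag{4}
$$

By (2) and the triangle inequality, $\mathcal T$ is a contraction:

$$
\|\mathcal TU-\mathcal TW\|\le\alpha\|MU-MW\|\le\alpha\|U-W\|. \tag{5}
$$

Now take $W=Q_0/(1+\eta)$. Then $\mathcal TW=Q^{(\infty)}$ by (4) and (1), and $MQ^{(\infty)}=V_0-\frac{\eta}{1+\eta}V_0=MW$. The first inequality of (5), followed by (2), therefore gives for every $U$

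$$
\|\mathcal TU-Q^{(\infty)}\|\le\alpha\|MU-MQ^{(\infty)}\|\le\alpha\|U-Q^{(\infty)}\|.
$$

Hence $Q^{(\infty)}$ is the unique fixed point, and $\|Q^{(n)}-Q^{(\infty)}\|\le\alpha^n\|Q^{(0)}-Q^{(\infty)}\|$. Applying $M$ and $\eta M$, which are continuous by (2), gives the other two limits. $\blacksquare$

**Remark 3.** The original statement prints $V_0/(1+\eta)$ as the limiting potential, while the last line of the original proof has $\eta V_0/(1+\eta)$. The latter is correct: at $\eta=0$, for example, every potential is zero. The printed expression is the limit of $V^{(n)}$, and Theorem 2 includes both limits.

### Entropy Regularization

Adamczyk et al. remark that their theorem extends to entropy-regularized RL. Our proof does too, with two substitutions. Let $MQ=\beta^{-1}\log\mathbb E_{a\sim\pi_0}e^{\beta Q}$ for a prior policy $\pi_0$ and $\beta>0$, and let $Q_0,V_0$ be the soft optimal values. This $M$ is monotone and satisfies $M(Q+\Phi)=MQ+\Phi$ for state functions $\Phi$, so (2) still holds.

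In (4), replace $(1+\eta)Q$ by $Q+\eta MQ$, whose state values are $(1+\eta)MQ$. Then take $W=Q^{(\infty)}$, for which $W+\eta MW=Q_0$. The remaining steps are unchanged.

### Interpretation as Relaxed Value Iteration

Identity (4) also makes the connection with relaxation exact.

**Proposition 4 (Relaxation Equivalence).** *Let $w=1+\eta>0$. Then $w\,\mathcal TQ=H_w(wQ)$, and the functions $u_n=wV^{(n)}$ satisfy*

$$
u_{n+1}(s)=w\max_a\big\{r(s,a)+\gamma\,\mathbb E_{s'}u_n(s')\big\}+(1-w)\,u_n(s).
$$

*Proof.* Multiplying (4) by $w$ gives $w\,\mathcal TQ=w\,\mathcal B(wQ)+(1-w)M(wQ)$. Set $Q=Q^{(n)}$ and maximize over actions. $\blacksquare$

## A Tabular Example

Adamczyk et al. observed convergence beyond their upper bound on a gridworld and suggested that the range might be enlarged. Any enlargement needs further assumptions on the MDP.

**Proposition 5 (Sharpness).** *For each $\gamma\in[0,1)$ there is a two-state MDP with the following properties. For $\eta$ in the interval of Theorem 2, the rate $\alpha$ is attained. For every other $\eta$, the operator $\mathcal T$ is not a contraction in any norm.*

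*Proof.* Take zero rewards and a single action that swaps the two states. Then $\mathcal T$ is linear, with eigenvectors $(1,1)$ and $(1,-1)$ and respective eigenvalues

$$
\lambda_+=1-(1-\gamma)(1+\eta),\qquad \lambda_-=-\gamma-(1+\gamma)\eta .
$$

Inside the interval, $\lambda_+=\alpha$ for $\eta\le0$ and $\lambda_-=-\alpha$ for $\eta\ge0$. If $\eta\le-1$, then $\lambda_+\ge1$. If $\eta\ge(1-\gamma)/(1+\gamma)$, then $\lambda_-\le-1$. $\blacksquare$

## Discussion

The original proof is already elementary, and our gain is that its two stages become one. Evaluating the contraction estimate at $Q_0/(1+\eta)$ replaces the appeal to Banach's theorem, the self-consistent equation, the ansatz and the back-substitution. The formula for the limit need not be known beforehand, since this choice of $W$ is the one that makes the argument of $\mathcal B$ in (4) equal to $Q_0$.

Particular dynamics can allow larger shape-scales. By Proposition 4 and the result of Kamanchi et al., $\mathcal T$ is a contraction on a finite MDP whenever $-1<\eta\le w^*-1$. This goes beyond Theorem 2 when $2\gamma\min_{s,a}p(s|s,a)>1-\gamma$. Like the original theorem, all of these statements concern exact backups. They do not explain the much larger shape-scales that Adamczyk et al. found useful with deep networks.
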